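# The Complexity of the Adaptive Barrier Method under Quadratic Constraints

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Lange's adaptive barrier method handles concave constraints $g_i(x)\ge 0$ by repeatedly minimizing $f(x)-\mu\sum_i[g_i(x^n)\ln g_i(x)-dg_i(x^n)x]$ with $\mu$ fixed. For convex $f$ and affine constraints its error is $O(1/n)$. We show that for convex programs with quadratic data its worst-case iteration count is doubly exponential. For every $k$ we give such a program with $O(k)$ variables and constraints and bounded coefficients, together with a starting point whose slacks are at least $2^{-O(k)}$. With exact minimization and any $\mu\ge1$, the error remains at least $2^{-O(k)}$ for $2^{2^k}$ iterations. Conversely, when the initial level set is bounded, the error is at most a constant divided by $\ln n$. The constant is polynomial in bounds on the data and exponential in a polynomial of the number of variables and constraints. A modified barrier, identical to Lange's for affine constraints, restores the $O(1/n)$ rate for quadratic ones.

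## 1. Introduction

Classical barrier methods reach the boundary of the feasible region by letting the barrier parameter vanish. Lange [16], in imitation of the EM algorithm, proposed to hold this parameter fixed and to weight each logarithm by the current value of its constraint. He proved convergence for nondegenerate linear constraints, left the complexity of the method open, and suggested beginning with the linear or quadratic case. He closed by extending the method to concave constraints. Lange and Keys [17] survey this extension and assert its convergence, but give no rate. The present paper determines its complexity for quadratic data.

We minimize $f(x)$ over $x\in R^s$ subject to $g_i(x)\ge0$ for $i=1,\dots,m$. Throughout, $f$ is convex, each $g_i$ is concave, and all are polynomials of degree at most two. The starting point $x^0$ satisfies all constraints strictly, and the set $\mathcal L$ of feasible points with $f(x)\le f(x^0)$ is bounded. We write $x^*$ for a solution and $f^*=f(x^*)$. The iterate $x^{n+1}$ minimizes

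$$f(x)-\mu\sum_{i}\big[g_i(x^n)\ln g_i(x)-dg_i(x^n)x\big]. \tag{1}$$

Let $H=-\sum_i d^2g_i$, a constant positive semidefinite matrix. Up to an additive constant, (1) equals $f(x)+\mu D(x\mid x^n)$, where

$$D(x\mid y)=\sum_i\Big[g_i(y)\ln\frac{g_i(y)}{g_i(x)}-g_i(y)+g_i(x)\Big]+\tfrac12(x-y)^tH(x-y). \tag{2}$$

Since $D$ is nonnegative and tends to infinity at the boundary, the minimum is attained at a strictly feasible point of $\mathcal L$. Denote consecutive iterates by $x$ and $x^+$, and put $\Delta=x^+-x$. The inequality $a\ln(a/b)-a+b\ge(\sqrt a-\sqrt b)^2$ gives

$$f(x)-f(x^+)\ge\mu\sum_i\Big(\sqrt{g_i(x)}-\sqrt{g_i(x^+)}\Big)^2+\frac\mu2\Delta^tH\Delta, \tag{3}$$

and the stationarity condition for (1) reads

$$\frac1\mu df(x^+)+\Delta^tH=\sum_i\lambda_i\,dg_i(x^+),\qquad \lambda_i=\frac{g_i(x)}{g_i(x^+)}-1. \tag{4}$$

For affine constraints the method is an entropy-like proximal algorithm [11, 14], and its error is known to be $O(1/n)$; see [3]. The constant depends only logarithmically on how small the initial slacks are. We prove three results about quadratic constraints.

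First, no comparable bound holds. Theorem 3 gives programs of dimension $O(\ln(1/\epsilon))$, with bounded coefficients and initial slacks at least $\epsilon$, on which the method with $\mu\ge 1$ needs $\exp(\epsilon^{-c})$ iterations to bring the error below $\epsilon$. Here $c>0$ is an absolute constant. This count is doubly exponential in the dimension.

Second, doubly exponential behavior is the worst possible. Theorem 6 bounds the error by $\mu R^C2^{(s+m)^C}/\ln(n+1)$, where $R$ bounds the coefficients, the level set, and the reciprocals of the initial slacks. It requires no nondegeneracy.

Third, the defect lies in the particular barrier (2). Theorem 8 gives another adaptive barrier with fixed $\mu$, convex subproblems, and error $O(1/n)$.

The lower bound has a simple explanation. By (4), the logarithm of a slack records the accumulated multipliers of its constraint. Iterates therefore cling to a set of constraints whenever the multipliers are positive *on average*. For affine constraints the gradients $dg_i$ are constant, and positive averages certify optimality. For curved constraints they certify nothing. We exhibit a closed curve of nonoptimal points along which all multipliers have positive mean. We then add $O(k)$ constraints that carry the iterates around this curve about $2^k$ times, each revolution slower than the last by a constant factor.

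We know of no earlier complexity bound for (1) with curved constraints, but several ingredients have precedents.

- Slow spiraling appears in the smooth counterexamples of [1, 5], and geometrically growing delays appear in the nonconvex example of Du et al. [10].
- Our angle doubling constraints resemble Nesterov's Chebyshev–Rosenbrock function [13], and repeated squaring is Khachiyan's device (see [18]).
- The upper bound combines length estimates of Kurdyka and D'Acunto [9, 15] with the descent argument of Attouch, Bolte, and Svaiter [2]. Square root coordinates were used in a related way by Chen and So [6] for a Bregman gradient method.

## 2. Examples and notation

### 2.1. A theoretical example.

Regard three complex numbers $z,w,v$ as six real variables, and write $\mathrm i=\sqrt{-1}$. Let $h_1,\dots,h_4$ be the real and imaginary parts of $w-z^2$ and $v-w\bar z$, and let $h_5=-(h_1+\dots+h_4)$. Define

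$$Q=2-|z|^2-|w|^2,\qquad G_i=Q+\tfrac12h_i\quad(1\le i\le5),\qquad F=|v-2z|^2 .$$

The quadratic part of $h_i/2$ is at most $|z|^2+|w|^2$ in absolute value, so each $G_i$ is concave. Since $Q=\frac15\sum_iG_i$, the common zero set of the $G_i$ is the curve

$$\mathcal C=\{(z,w,v)=(e^{\mathrm i\theta},e^{2\mathrm i\theta},e^{\mathrm i\theta})\}.$$

The convex function $F$ equals 1 on $\mathcal C$ and vanishes at the origin, where all $G_i$ are positive.

To find the multipliers along $\mathcal C$, write $z=(1+\rho)e^{\mathrm i\theta}$, $w-z^2=e^{2\mathrm i\theta}\eta_1$, and $v-w\bar z=e^{\mathrm i\theta}\eta_2$. To first order in $\rho,\eta_1,\eta_2$,

$$Q=-6\rho-2\operatorname{Re}\eta_1,\qquad F-1=-2\rho-2\operatorname{Re}\eta_1-2\operatorname{Re}\eta_2 .$$

Hence $F-1=\frac13Q-\frac43\operatorname{Re}\eta_1-2\operatorname{Re}\eta_2$ to first order. Now

$$\operatorname{Re}\eta_1=h_1\cos2\theta+h_2\sin2\theta,\qquad \operatorname{Re}\eta_2=h_3\cos\theta+h_4\sin\theta,$$

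and $h_i=2(G_i-Q)$. Therefore on $\mathcal C$

$$dF=\sum_{i=1}^5\Big(\frac1{15}+P_i(\theta)\Big)dG_i, \tag{5}$$

where each $P_i$ is a trigonometric polynomial with mean zero. Every multiplier has mean $1/15$, although no point of $\mathcal C$ minimizes $F$.

**Notation.** Let $k\ge1$. We use three small absolute constants $\gamma,\alpha,\kappa$, all powers of 2, and a large integer constant $L$. They are chosen in this order. Put

$$M=2^k,\qquad K=M/\kappa=2^r,\qquad \beta=\frac{\alpha}{KM},\qquad \omega=2^{-Lk}.$$

In the estimates of Sections 2 and 3, the letter $C$ and the symbol $O(\cdot)$ involve absolute constants independent of $\alpha$, $\kappa$, and $L$. The letter $A$ denotes a bound of the form $2^{ck}$, where $c$ may depend on $\gamma,\alpha,\kappa$ but not on $L$. Both $A$ and $C$ may change from line to line. Taking $L$ large makes each of the finitely many products $A\omega$ below as small as we please, uniformly in $k$.

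### 2.2. A family of hard programs.

Besides $z,w,v$, introduce real variables $y_0,\dots,y_k$ and complex variables $\zeta_j=a_j+\mathrm ib_j$ for $0\le j\le r$, where $b_0$ merely abbreviates $1-y_0$. Each constraint function is the product of a slack and a weight from Table 1.

| Slack | Range | Weight |
|---|---|---|
| $y_0$ | | $1$ |
| $E_j=y_j-y_{j-1}^2$ | $1\le j\le k$ | $\omega$ |
| $U_0=1-a_0^2-b_0^2$ | | $\omega$ |
| $U_j=a_j+1-2a_{j-1}^2$ | $1\le j\le r$ | $\omega\gamma^j$ |
| $V_j=b_j+1-(a_{j-1}+b_{j-1})^2$ | $1\le j\le r$ | $\omega\gamma^j$ |
| $U_{r+1}=2-\lvert z-\mathrm i\zeta_r\rvert^2$ | | $\omega\gamma^{r+1}$ |
| $G_i$ | $1\le i\le5$ | $\omega\gamma^{r+1}$ |

TABLE 1. The constraints.

There are $k+2r+8$ real variables and equally many constraints. The objective function is

$$f=\omega^3\big(\beta y_k+\omega\gamma^{r+1}F\big).$$

It is nonnegative on the feasible region and vanishes at the origin, which is feasible. Thus $f^*=0$. The matrix $H$ equals $\omega\tilde H$, where $\tilde H$ is the Hessian of

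$$\sum_{j<k}y_j^2+|\zeta_0|^2+\sum_{j=1}^r\gamma^j\big[2a_{j-1}^2+(a_{j-1}+b_{j-1})^2\big]+\gamma^{r+1}\big[|z-\mathrm i\zeta_r|^2+5|z|^2+5|w|^2\big]. \tag{6}$$

Write $y=y_0=1-\sin\phi$ and $Y=y^M$, and collect the slacks $E,U,V,G$ in a vector $\sigma$. This vector vanishes on the curve $\Gamma(\phi)$, $0\le\phi\le\pi/6$, given by

$$y_j=(1-\sin\phi)^{2^j},\qquad \zeta_j=e^{\mathrm i2^j\phi},\qquad z=v=e^{\mathrm iK\phi},\qquad w=z^2 .$$

Near $\Gamma$ we use $(y,\sigma)$ as coordinates. The variables $y_j$, $a_0>0$, and $\zeta_j$ are recovered successively from Table 1. The variables $z,w,v$ are then recovered from $\zeta_r$, $G$, and $U_{r+1}$ by the implicit function theorem. Indeed, $G$ determines $Q$ and the $h_i$, and hence determines $w$ and $v$ in terms of $z$. At points of $\mathcal C$ with $\zeta_r=z$,

$$\frac{\partial Q}{\partial\rho}=-6,\qquad \frac{\partial Q}{\partial\theta}=0,\qquad \frac{\partial U_{r+1}}{\partial\theta}=2 .$$

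The resulting map $x=\Phi(y,\sigma)$ is a composition of $O(k)$ smooth maps, each with first and second derivatives bounded by $C$ on a neighborhood of fixed size. Consequently $\Phi$ is defined within distance $1/A$ of $[\frac12,1]\times\{\mathbf 0\}$, and its first and second derivatives there are bounded by $A$. Every point within distance $1/A$ of $\Gamma$ is the image under $\Phi$ of its own slacks. We write $\partial_i$ for differentiation with respect to $\sigma_i$.

To obtain $x^0$, take $\Phi(1,\frac34\omega^3\mathbf 1)$ and round its coordinates to multiples of $\omega^4$. Then $y=1$, and every $\sigma_i$ lies in $[\frac12\omega^3,\omega^3]$.

All coordinates are bounded by $C$ on $\mathcal L$. The constraints $G_i\ge0$ bound $z,w,v$, and $U_{r+1}\ge0$ gives $|\zeta_r|<4$. Downward induction using $U_j,V_j\ge0$ gives $|a_j|,|b_j|\le4$. Finally, $f\le f(x^0)$ gives $y_k\le3$, and hence $0\le y_j\le3$ for all $j$.

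## 3. Slow convergence of the algorithm

We shall show that the iterates follow $\Gamma$ from $y=1$ toward $y=\frac12$. On $\Gamma$, the multipliers of the constraints $U_j$ and $V_j$ arise only from the term $\Delta^tH$ in (4), and we examine them first. If $\sigma_i$ is $U_j$ or $V_j$, define

$$p_i(\phi)=\gamma^{-j}\,\Gamma'(\phi)^t\tilde H\,\partial_i\Phi(1-\sin\phi,\mathbf 0).$$

Both $p_i$ and $p_i'$ are bounded by $A$.

**Lemma 1.** *If $\gamma$ is small enough, then $\int_0^\phi p_i\ge-C$ for $0\le\phi\le\pi/6$.*

*Proof.* If $\sigma_i=U_{r+1}$, then $\partial_i\Phi$ moves $(z,w,v)$ along $\mathcal C$ at angular rate $\frac12$ and fixes the other variables. Formula (6) gives $p_i=26K>0$.

Now let $j\le r$. Say that $\zeta_l$ has level $l$ and that $z,w,v$ have level $r$. The vector $\partial_i\Phi$ has nonzero components only at levels $l\ge j$. These have size at most $C^{l-j+1}$, with $C$ independent of $\gamma$. At level $l$ the components of $\Gamma'$ are $O(2^l)$, and the coefficients in (6) are $O(\gamma^l)$. Summing a geometric series shows that $|p_i|\le C2^j$ once $\gamma$ is small. This settles the case $j=0$.

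For $1\le j\le r$, replace $\phi$ by $\phi+\pi/2^j$, so that $\zeta_j$ becomes $-\zeta_j$. View the later variables as functions of $\zeta_j$, with the later slacks held at 0. If $j<r$, these functions are even. If $j=r$, then $(z,w,v)$ becomes $(-z,w,-v)$. In either case the relevant part of (6) is invariant under the resulting sign changes.

At levels $l\ge j$, the vector $\Gamma'$ undergoes these sign changes. The vector $\partial_i\Phi$ is a derivative with respect to $a_j$ or $b_j$, so it undergoes them and acquires a further factor $-1$. Thus $p_i(\phi+\pi/2^j)=-p_i(\phi)$. The integral of $p_i$ over any interval of length $2\pi/2^j$ vanishes, and the bound $|p_i|\le C2^j$ completes the proof. ∎

Call a strictly feasible point $\Phi(y,\sigma)\in\mathcal L$ *trapped* if

$$\tfrac12\le y\le1,\qquad E_j\le\omega^2Y^2,\qquad G_i\le\omega^2Y^2,\qquad U_j,V_j\le\omega^2$$

for all indices. The starting point is trapped.

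**Lemma 2.** *Suppose $x$ is trapped and $\mu\ge1$. Put $\tau=\omega^3/\mu$. Then the next iterate has the form $x^+=\Phi(y^+,\sigma^+)$. With $u=y-y^+$ and $\delta=\phi^+-\phi$,*

*(a) $u=(1+O(A\omega))\,\alpha\tau Y/K$;*

*(b) $E_j^+/(Y^+)^2\le E_j/Y^2$;*

*(c) $\lambda_i=(p_i(\phi)+O(A\omega))\,\delta$ for the constraints $U_j$ and $V_j$;*

*(d) $\lambda_i=\tau\big(\frac1{15}+P_i(K\phi)+O(\alpha+A\omega)\big)$ for the constraints $G_i$.*

*Proof.* We begin with a crude bound on $\Delta$. Since $0\le f/\mu\le3\tau\le3\omega^3$ on $\mathcal L$, inequality (3) shows that every slack changes by at most $A\omega$. By (3) and (6), the same holds for every variable except possibly $v$ and $y_k$. These two are determined by the other variables and the slacks, so $\|\Delta\|\le A\omega$. Hence $x^+=\Phi(y^+,\sigma^+)$ and $Y^+=(1+O(A\omega))Y$.

Let $c_i\ge\omega/A$ be the weight of $\sigma_i$. Multiplying (4) by the partial derivatives of $\Phi$ gives

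$$c_i\lambda_i=\tau\beta\,\partial_iy_k+\tau\omega\gamma^{r+1}\partial_iF+\omega\Delta^t\tilde H\partial_i\Phi, \tag{7}$$

$$\frac{u}{y^+}=\tau\beta\,\partial_yy_k+\tau\omega\gamma^{r+1}\partial_yF+\omega\Delta^t\tilde H\partial_y\Phi. \tag{8}$$

Here $y_k$ and $F$ are regarded as functions of $(y,\sigma)$, and all derivatives are taken at $(y^+,\sigma^+)$. Equation (7) implies

$$|\lambda_i|\le A(\tau/\omega+\|\Delta\|)\le A\omega, \tag{9}$$

so $\sigma_i^+\le2\sigma_i$.

The function $F$ equals 1 whenever $G=\mathbf 0$. Its derivative with respect to any coordinate other than the $G_i$ is therefore $O(A\omega^2Y^2)$. The function $y_k$ depends only on $y$ and $E$, and it satisfies

$$\partial_yy_k=M(y^+)^{M-1}+O(A\omega^2Y^2),\qquad \frac{\partial y_k}{\partial E_j}=\prod_{l=j}^{k-1}2y_l^+\ge\frac Y2 . \tag{10}$$

The last inequality follows from $y_l^+\ge(y^+)^{2^l}$.

For the constraints $U_j$ and $V_j$, equation (7) now gives the sharper estimate $|\lambda_i|\le A(\tau Y+\|\Delta\|)$. Use this estimate for $U_j$ and $V_j$, and use (9) for $E_j$ and $G_i$. Since $\sigma_i-\sigma_i^+=\lambda_i\sigma_i^+$ and $x$ is trapped,

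$$\|\sigma^+-\sigma\|\le A\omega(\tau Y+\|\Delta\|). \tag{11}$$

We also have $\|\Delta\|\le A|u|+A\|\sigma^+-\sigma\|$, and it follows that $\|\Delta\|\le A(|u|+\tau Y)$. Substitution in (8) yields

$$u=\tau\beta MY^++O\big(A\omega(|u|+\tau Y)\big).$$

Because $\beta M=\alpha/K\ge1/A$, this proves (a).

In particular, $\tau Y\le Au$, $u\le A\tau$, and $\delta=(1+O(A\omega))u/\cos\phi$. Taylor's formula and (11) give

$$\Delta=\Gamma'(\phi)\delta+O(A\omega\delta). \tag{12}$$

Inserting (12) in (7) proves (c).

For the constraint $E_j$, equations (7) and (10) give

$$\lambda_i\ge\frac{\tau\beta Y}{2\omega}-Au\ge\Big(\frac1{3M\omega}-A\Big)u\ge5Mu .$$

On the other hand, $(Y/Y^+)^2=(1+u/y^+)^{2M}\le1+5Mu$. This proves (b).

For the constraint $G_i$, formula (5) gives $\partial_iF=\frac1{15}+P_i(K\phi)+O(A\omega)$. The vector $\partial_i\Phi$ has components only in $z,w,v$, and they are bounded by $C$. By (6) and (12), the last term of (7) therefore contributes $O(K\delta+A\omega\delta)=O(\alpha\tau+A\omega\tau)$ to $\lambda_i$. This proves (d). ∎

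**Theorem 3.** *There is an absolute constant $C_0$ with the following property. For every $k\ge1$ there are a convex program with quadratic data and a starting point $x^0$ such that:*

*(i) there are at most $C_0k$ variables and at most $C_0k$ constraints;*

*(ii) all coefficients, and all coordinates of points of $\mathcal L$, are at most $C_0$ in absolute value;*

*(iii) the coefficients and the coordinates of $x^0$ are dyadic rationals of at most $C_0k$ bits, and $g_i(x^0)\ge2^{-C_0k}$ for all $i$;*

*(iv) for every $\mu\ge1$, the iterates defined by (1) satisfy*

$$f(x^n)-f^*\ge2^{-C_0k}\qquad\text{for all } n\le2^{2^k}.$$

*Conclusion (iv) persists if $\mu$ varies from one iteration to the next while remaining at least 1.*

*Proof.* Take the program of Section 2.2, which has properties (i)–(iii). At a trapped point $F\ge\frac12$, so $f-f^*\ge\frac12\omega^4\gamma^{r+1}$. It suffices to show that if $N\le2^M$ and $x^0,\dots,x^{N-1}$ are trapped, then $x^N$ is trapped. Let $\tau_n,\phi_n,\delta_n,Y_n$ refer to iteration $n$, and put $T=\sum_{n<N}\tau_n\le N\omega^3$.

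By Lemma 2(a), the variable $y$ decreases, and

$$\frac1{Y^+}-\frac1Y=\frac{(1+u/y^+)^M-1}{Y}\le3\alpha\kappa\tau .$$

Hence

$$1/Y_N\le1+3\alpha\kappa T\le2^M, \tag{13}$$

which shows that $y\ge\frac12$ at $x^N$. Lemma 2(b) gives the required bound on $E_j$.

Next let $\sigma_i$ be $U_j$ or $V_j$. We have $\sum_n\delta_n\le\pi/6$ and $0<\delta_n\le A\omega$. Lemma 2(c), Lemma 1, and the inequality $\ln(1+\lambda)\ge\lambda-\lambda^2$ for small $\lambda$ give

$$\ln\frac{\sigma_i(x^0)}{\sigma_i(x^N)}\ge\sum_{n<N}p_i(\phi_n)\delta_n-A\omega\ge\int_0^{\phi_N}p_i-A\omega\ge-C .$$

Thus $\sigma_i(x^N)\le e^C\omega^3\le\omega^2$.

It remains to treat $G_i$. Put $W(\phi)=\cos\phi\,(1-\sin\phi)^{-M}$. This function is positive and increasing on $[0,\pi/6]$, and its logarithmic derivative is at most $A$. Lemma 2(a) says that

$$\tau_n=(1+O(A\omega))\,\frac K\alpha W(\phi_n)\delta_n .$$

Therefore

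$$\sum_{n<N}\tau_nP_i(K\phi_n)=\frac K\alpha\int_0^{\phi_N}W(\phi)P_i(K\phi)\,d\phi+O(A\omega T).$$

Since $P_i$ has mean zero, the second mean value theorem bounds the integral in absolute value by $CW(\phi_N)/K\le C/(KY_N)$. By (13), the sum is at least $-C/\alpha-C\kappa T-A\omega T$. Lemma 2(d) now yields

$$\ln\frac{G_i(x^0)}{G_i(x^N)}\ge\Big(\frac1{15}-C\alpha-C\kappa-A\omega\Big)T-\frac C\alpha .$$

Choose $\alpha$ and $\kappa$ small enough, and then $L$ large enough, that the coefficient of $T$ is at least $\frac1{30}$ and $6\alpha\kappa\le\frac1{30}$. By (13), $Y_N^2\ge e^{-6\alpha\kappa T}\ge e^{-T/30}$. Thus

$$G_i(x^N)\le\omega^3e^{C/\alpha}Y_N^2\le\omega^2Y_N^2$$

for large $L$, and $x^N$ is trapped. ∎

With $\epsilon=2^{-C_0k}$, the number of iterations in Theorem 3 is $2^{\epsilon^{-1/C_0}}$. Multiplying $f$ and all the $g_i$ by a common constant does not alter the iterates. Hence there are also programs with integer coefficients of size at most $R$ on which the error stays above 1 for $\exp(R^c)$ iterations. A value $\mu<1$ is accommodated by multiplying $f$ by $\mu$.

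## 4. An upper bound

We return to a general program with quadratic data. Let $R\ge2$ bound the absolute values of the coefficients of $f/\mu$ and of the $g_i$, the norms of the points of $\mathcal L$, and the numbers $1/g_i(x^0)$. Replacing $f$ by $f/\mu$, we take $\mu=1$ in the two lemmas. In this section $C$ is an absolute constant, and $B$ denotes a bound of the form $(R(s+m))^C$.

Put $f_n=f(x^n)$. For $x=x^n$ and $x^+=x^{n+1}$, define $l_n\ge0$ by

$$l_n^2=\Delta^tH\Delta+\sum_i\Big(\sqrt{g_i(x)}-\sqrt{g_i(x^+)}\Big)^2 .$$

Then $l_n\le B$, and (3) gives $l_n^2\le2(f_n-f_{n+1})$.

**Lemma 4.** *At every iteration $0<1+\lambda_i\le B$. Moreover,*

$$(f_n-f^*)\ln(n+1)\le B\Big(1+\sum_{j<n}l_j\Big).$$

*Proof.* Equation (4) can be written

$$\sum_i(1+\lambda_i)dg_i(x^+)=df(x^+)+\sum_idg_i(x).$$

Apply both sides to $x^0-x^+$. Concavity and the identity $(1+\lambda_i)g_i(x^+)=g_i(x)$ give $\sum_i(1+\lambda_i)g_i(x^0)\le B$. This proves the first claim.

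Let $\bar B\le B$ be an upper bound for all the $g_i$ on $\mathcal L$, and set $q_i=\ln(\bar B/g_i)$. The first claim implies $0\le q_i(x^n)\le B(n+1)$. With $H_i=-d^2g_i$, define

$$\chi_i(x)=g_i(x)+dg_i(x)(x^*-x)=g_i(x^*)+\tfrac12(x-x^*)^tH_i(x-x^*)\ge0,$$

$$\Psi(x)=\sum_i\big[g_i(x)+q_i(x)\chi_i(x)\big]+\tfrac12(x-x^*)^tH(x-x^*)\ge0 .$$

Convexity of $f$ and (4) give

$$f(x^+)-f^*\le\sum_i\lambda_i\big[g_i(x^+)-\chi_i(x^+)\big]+\Delta^tH(x^*-x^+).$$

Here $\lambda_ig_i(x^+)=g_i(x)-g_i(x^+)$ and $-\lambda_i\le-\ln(1+\lambda_i)=q_i(x)-q_i(x^+)$. The last term is at most the decrease in $\frac12(x-x^*)^tH(x-x^*)$. Consequently

$$f(x^+)-f^*\le\Psi(x)-\Psi(x^+)+\sum_iq_i(x)\big[\chi_i(x^+)-\chi_i(x)\big]. \tag{14}$$

Since $H-H_i$ is positive semidefinite, $|\chi_i(x^{n+1})-\chi_i(x^n)|\le Bl_n$. Summing (14) and using the monotonicity of $f_n$, we obtain

$$N(f_N-f^*)\le B+B\sum_{j<N}(j+1)l_j .$$

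Divide by $N(N+1)$ and sum over $1\le N\le n$. The left side is then at least $\frac12(f_n-f^*)\ln(n+1)$. The right side is at most $B+B\sum_{j<n}l_j$, because $\sum_{N>j}1/[N(N+1)]=1/(j+1)$. ∎

For affine constraints the $\chi_i$ are constant, and (14) recovers the $O(1/n)$ bound. In general we must control $\sum_nl_n$.

We use the following consequence of quantifier elimination [4, Chapter 14; 19]. Suppose a subset of the plane is defined by a formula with at most two quantifier blocks of at most $\nu$ variables each, involving at most $\nu$ real polynomials of degree at most 4, where $\nu\ge2$. Then it has a quantifier-free description by polynomials whose degrees sum to at most $2^{\nu^C}$. If the set is the graph of a function, cylindrical decomposition of the plane therefore yields at most $2^{\nu^C}$ breakpoints, for a larger $C$. Between consecutive breakpoints the function is either undefined or smooth and monotone.

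**Lemma 5.** $\sum_nl_n\le B\,2^{(s+m)^C}$.

*Proof.* Let $\Sigma$ be the compact set of tuples $X=(x,u,\lambda,\xi)$ satisfying $x\in\mathcal L$, $u_i\ge0$, $u_i^2=g_i(x)$, $|\lambda_i|\le B$, $\|\xi\|\le B$, and

$$df(x)+\xi^tH^{1/2}=\sum_i\lambda_i\,dg_i(x).$$

Define $e(X)\ge0$ by $e(X)^2=\|\xi\|^2+4\sum_i\lambda_i^2u_i^2$. For a value $\rho$ attained by $f$ on $\Sigma$, let $\psi(\rho)$ be the minimum of $e$ subject to $f(x)=\rho$.

By (4) and Lemma 4, the iterate $x^{n+1}$ gives a point of $\Sigma$ with $\xi=H^{1/2}\Delta$. At this point

$$|\lambda_i|u_i=\big(1+\sqrt{1+\lambda_i}\,\big)\Big|\sqrt{g_i(x^n)}-\sqrt{g_i(x^{n+1})}\Big|,$$

and hence

$$\psi(f_{n+1})\le Bl_n. \tag{15}$$

We next select a minimizer $X(\rho)$ in the definition of $\psi(\rho)$. On a compact set, almost every linear functional has a unique maximizer, because the support function is differentiable almost everywhere. By Fubini's theorem, one functional has a unique maximizer $X(\rho)$ among the minimizers of $e$ for almost every attained value $\rho$. The exceptional values form a semialgebraic null set, so they are finite in number.

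The graphs of $\psi$ and of each coordinate of $X(\rho)$ are defined by formulas of the form "there exists $X$ such that for all $X'$," with $\nu=O(s+m)$. Each graph thus has at most $2^{(s+m)^C}$ breakpoints.

Wherever $X(\rho)$ is differentiable, the equations defining $\Sigma$ give

$$1=df(x)x'=2\sum_i\lambda_iu_iu_i'-\xi^tH^{1/2}x'\le\psi(\rho)\,\big\|(H^{1/2}x',u')\big\| .$$

Each coordinate of $X(\rho)$ varies by at most $B$ between consecutive breakpoints. Integrating over the domain of $\psi$, we conclude that

$$\int\frac{d\rho}{\psi(\rho)}\le B\,2^{(s+m)^C}. \tag{16}$$

Consider an index $n\ge1$ with $l_n>0$, so that $f_{n+1}<f_n$. Each breakpoint of $\psi$ lies in at most two of these intervals $[f_{n+1},f_n]$. For intervals containing a breakpoint, and for $n=0$, we use $l_n\le B$.

On every other interval $\psi$ is defined and monotone. Let $J_n$ be the integral of $1/\psi$ over that interval. By (15),

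$$l_n^2\le2(f_n-f_{n+1})\le2J_n\max\{\psi(f_n),\psi(f_{n+1})\}\le BJ_n(l_{n-1}+l_n).$$

Thus $l_n\le\frac14(l_{n-1}+l_n)+BJ_n$. Summing over any initial range of indices and applying (16) proves the lemma. ∎

Lemmas 4 and 5 together give the following bound.

**Theorem 6.** *For every convex program with quadratic data, strictly feasible starting point, and bounded level set $\mathcal L$, and for every fixed $\mu>0$,*

$$f(x^n)-f^*\le\frac{\mu\,R^C\,2^{(s+m)^C}}{\ln(n+1)},\qquad n\ge1,$$

*where $R$ is defined at the start of this section and $C$ is an absolute constant.*

Take $\mu=1$, and consider programs with $s+m=O(k)$ and $R=2^{O(k)}$. Theorems 3 and 6 place the worst-case number of iterations needed for error $2^{-O(k)}$ between $2^{2^k}$ and $2^{2^{k^{O(1)}}}$.

## 5. A modified barrier

We now construct a barrier for which the last sum in (14) has no counterpart. Translate so that $x^0=\mathbf 0$, and consider one constraint $g(x)=c+b^tx-\frac12x^tH_gx$ with $c>0$. Define

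$$\ell_\pm(x)=1+\frac{b^tx\pm\sqrt{(b^tx)^2+2c\,x^tH_gx}}{2c}.$$

Then $g=c\,\ell_+\ell_-$ and $\ell_+\ge1$, so $g$ has the sign of $\ell_-$. Put

$$S_g(x)=c\sum_\pm\big(\ell_\pm\ln\ell_\pm-\ell_\pm+1\big),\qquad S=\sum_iS_{g_i},$$

$$\hat D(x\mid y)=S(y)-S(x)-dS(x)(y-x).$$

If $g$ is affine, the numbers $\ell_\pm$ are 1 and $g/c$. Hence $\hat D=D$ when all constraints are affine.

The function $S_g$ is the spectral entropy of a second-order cone. Chen and Pan [7] use such entropies in a proximal method, with the arguments of the divergence in the opposite order. The convexity used below is the quadratic case of a property that Güler [12] proved for hyperbolic polynomials.

**Lemma 7.** *The function $S$ is convex, and it is smooth at strictly feasible points. For every feasible $y$, the function $\hat D(x\mid y)$ is convex in $x$. If $y$ is strictly feasible, then $\hat D(x\mid y)\to\infty$ as $x$ approaches a point where some constraint vanishes.*

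*Proof.* It suffices to treat one constraint. For $X=(x,\xi)$, let

$$P(X)=\xi^2+\frac{\xi\,b^tx}{c}-\frac{x^tH_gx}{2c},$$

and write $P(X,Z)$ for the associated bilinear form. This quadratic form has exactly one positive square. With $I=(\mathbf 0,1)$, the factorization $P(X+\rho I)=(\ell_++\rho)(\ell_-+\rho)$ extends $\ell_\pm$ homogeneously. Their sum $\operatorname{tr}X$ is linear, and $\mathcal K=\{\ell_->0\}$ is a convex cone.

The homogeneous variables extend $S_g/c$ to the function

$$\tilde S(X)=\sum_\pm(\ell_\pm\ln\ell_\pm-\ell_\pm+1)=\int_0^\infty\Big[\frac{\operatorname{tr}X-2}{1+\rho}-\ln\frac{P(X+\rho I)}{(1+\rho)^2}\Big]d\rho .$$

The integral formula is checked by differentiating with respect to $\ell_\pm$. It shows that $\tilde S$ is smooth and convex on $\mathcal K$, since $-\ln P$ is.

Homogeneity of $\ell_\pm$ gives $\tilde S(X)-d\tilde S(X)X=2-\operatorname{tr}X$. With $X=(x,1)$ and $Z=(y,1)$, it follows that

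$$\frac{\hat D(x\mid y)}c=\tilde S(Z)-2+\operatorname{tr}X+\int_0^\infty\Big[\frac{2P(X+\rho I,Z)}{P(X+\rho I)}-\frac{\operatorname{tr}Z}{1+\rho}\Big]d\rho. \tag{17}$$

Let $Z\in\mathcal K$. Then $P(X,Z)>0$ on $\mathcal K$. Because $P$ has only one positive square, the form $N(X)=P(X,Z)^2/P(Z)-P(X)$ is positive semidefinite. Therefore

$$\frac{P(X)}{P(X,Z)}=\frac{P(X,Z)}{P(Z)}-\frac{N(X)}{P(X,Z)}$$

is positive and concave on $\mathcal K$, and its reciprocal is convex. Thus (17) is convex in $x$. Continuity in $y$ extends this conclusion to boundary points $y$.

Finally, choose $\epsilon>0$ with $Z-\epsilon I\in\mathcal K$. The first fraction in the integral (17) is then at least $\epsilon/(\ell_-+\rho)$. Its integral over $[0,1]$ diverges as $\ell_-\to0$, while the remaining contributions stay bounded for bounded $x$. ∎

**Theorem 8.** *Under the standing assumptions, fix $\mu>0$ and let $x^{n+1}$ minimize the convex function $f(x)+\mu\hat D(x\mid x^n)$. Then the iterates are strictly feasible, $f(x^n)$ is nonincreasing, and*

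$$f(x^n)-f^*\le\frac\mu n\sum_i\Big[2g_i(x^0)+T_i\ln\frac{T_i}{g_i(x^0)}\Big],$$

*where $T_i=2g_i(x^0)+dg_i(x^0)(x^*-x^0)$.*

*Proof.* Existence, strict feasibility, and descent follow from Lemma 7 and the boundedness of $\mathcal L$. The rest is the four-point argument of Csiszár and Tusnády [8].

Stationarity gives $df(x^+)=\mu(x-x^+)^td^2S(x^+)$. The convex function $\hat D(\,\cdot\mid x^*)$ has gradient $d^2S(x^+)(x^+-x^*)$ at $x^+$. Hence

$$f(x^+)-f^*\le\mu(x-x^+)^td^2S(x^+)(x^+-x^*)\le\mu\big[\hat D(x\mid x^*)-\hat D(x^+\mid x^*)\big].$$

Summation yields $n(f(x^n)-f^*)\le\mu\hat D(x^0\mid x^*)=\mu S(x^*)$, because $S$ attains its minimum value 0 at $x^0$. For the $i$th constraint, $c(\ell_++\ell_-)=T_i$ and $1\le\ell_+\le T_i/c$ at $x^*$. These relations give the stated bound on $S(x^*)$. ∎

On the programs of Theorem 3, the bound in Theorem 8 is $O(\mu k^2/n)$.

## 6. Discussion

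For affine constraints, an error of $\epsilon$ costs the adaptive barrier method $O(1/\epsilon)$ iterations. For quadratic constraints the cost can be exponential in a power of $1/\epsilon$, even though the program and every subproblem are convex and every subproblem is solved exactly. On the programs of Theorem 3, successive objective values eventually agree to exponentially many digits while the error is still at least $2^{-O(k)}$. A stopping rule based on the change in $f$ therefore cannot be trusted for the barrier (2).

Our results have several limits. The lower bound uses a particular starting point, with slacks of size $2^{-\Theta(k)}$, and constraints whose weights differ by factors $2^{O(k)}$. Neither feature affects the $O(1/n)$ bound for affine constraints beyond logarithmic factors. We have not, however, shown that the same delay occurs from the analytic center. The two bounds agree only in being doubly exponential, since the top exponent is linear in the dimension in Theorem 3 and polynomial in Theorem 6. All our results concern exact minimization, and they do not cover Lange's one-step Newton variant or schedules that send $\mu$ to 0.

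Lange had geometric programming in mind when he proposed (1). The barrier of Section 5 relies on the algebra of quadratic forms, and it remains open here whether posynomial constraints admit a barrier with the properties in Lemma 7.
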